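\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{property}[theorem]{Property}

\newcommand{\up}[1]{^{(#1)}}
\newcommand{\upn}{\up{n}}
\newcommand{\upnp}{\up{n+1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nul}{\mathcal N}
\newcommand{\ran}{\mathcal R}

\title{A short proof of strong convergence for relaxed and accelerated alternating projections between affine subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thao showed that alternating projections between two affine subspaces of a Hilbert space keep their classical behavior under varying relaxation and under conjugate-gradient acceleration: the iterates converge in norm to the nearest least-squares solution if there is one, and escape to infinity otherwise. That proof imports a theorem on the Krasnoselskii--Mann iteration and a theorem on conjugate gradients that rests on spectral measures and orthogonal polynomials. We replace each of these by a few lines of inner-product algebra, which bound the squared error by an inner product with the initial error. The only analytic tool is the weak compactness of bounded sequences. The same approach covers steepest descent, with no range condition on the solution or on the initial iterate.
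\end{abstract}

\section{Introduction}

Consider two closed affine subspaces $U$ and $W$ of a real\footnote{A complex space is covered by using the real part of its inner product. This changes neither the norms, the adjoints, the projections nor the iterations below.} Hilbert space $H$, possibly disjoint, with orthogonal projections $P_U$ and $P_W$. The iterates of
\begin{equation}\label{AP}
u\upnp=P_UP_W\,u\upn,\qquad n\geq0
\end{equation}
converge to a point of $U$ at minimal distance from $W$ if such a point exists, and their norms tend to infinity otherwise \cite{BB94}. Thao \cite{Thao} extended this alternative to relaxed and accelerated versions of \eqref{AP} by viewing them as methods for minimizing
$$\Phi(u):=\tfrac12\|Qu-w\|^2,\qquad u\in U.$$
Here $Q\neq0$ is an arbitrary bounded linear operator between Hilbert spaces $U$ and $\hat U$, whose range need not be closed, and $w\in\hat U$. With $M_{Q,w}$ denoting the set of minimizers of $\Phi$, the behavior to be established is the following. Limits are in norm unless they are called weak.

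\begin{property}\label{obj}
Whatever the choice of $w\in\hat U$ and $u\up0\in U$,
\begin{enumerate}[label=(\roman*)]
\item $u\upn\to P_{M_{Q,w}}u\up0$ when $M_{Q,w}$ is nonempty,
\item $\|u\upn\|\to\infty$ when $M_{Q,w}$ is empty.
\end{enumerate}
\end{property}

The three methods of \cite{Thao} have the form
\begin{equation}\label{iter}
r\upn=Q^*(Qu\upn-w),\qquad u\upnp=u\upn+\alpha_n\,p\upn,\qquad n\geq0
\end{equation}
with the following directions and step sizes.
\begin{description}
\item[(LW)] \emph{Landweber iteration with variable step sizes:} $p\upn=-r\upn$ and $\alpha_n=2\lambda_n/\|Q\|^2$, where $\lambda_n\in[0,1]$ and $\sum_{n\geq0}\lambda_n(1-\lambda_n)=\infty$.
\item[(SD)] \emph{Steepest descent:} $p\upn=-r\upn$ and $\alpha_n=\|r\upn\|^2/\|Qp\upn\|^2$.
\item[(CG)] \emph{Conjugate gradients:} $p\up0=-r\up0$ and $p\upnp=-r\upnp+\beta_n\,p\upn$, with\\ $\alpha_n=\|r\upn\|^2/\|Qp\upn\|^2$ and $\beta_n=\|r\upnp\|^2/\|r\upn\|^2$.
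\end{description}
A quotient with zero numerator is read as $0$. The iterates thus stay constant once a residual $r\upn$ vanishes, and finite termination is included in what follows.

\begin{theorem}\label{main}
Each of the iterations (LW), (SD) and (CG) satisfies Property \ref{obj}.
\end{theorem}

For (LW) and (CG), this is Theorem 4.1 and Corollary 7.4 of \cite{Thao}. For (SD), it is Corollary 6.5 of \cite{Thao} with its two range conditions removed. In that work, part (i) is deduced from three separate convergence theorems \cite{BBG,KN71,CM}.

We prove Theorem \ref{main} directly. The idea is to bound the error $e\upn$ by
\begin{equation}\label{idea}
\|e\upn\|^2\leq\ip{e\up0}{z\upn}
\end{equation}
where $z\upn$ is bounded and $Q^*Qz\upn\to0$. All weak cluster points of $z\upn$ then lie in the null space $\nul(Q)$, to which $e\up0$ is orthogonal, so the right-hand side tends to zero. For (LW), $z\upn$ is obtained by running the same $n$ steps a second time. For (CG), it is $e\upn$ itself. A slightly weaker inequality serves for (SD).

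Section \ref{sec:LS} fixes the least-squares setting. Section \ref{sec:res} proves residual extinction and part (ii) for the three methods together. Part (i) is proved in Sections \ref{sec:LW}--\ref{sec:CG}, each of which ends with a comparison to earlier proofs. For completeness, Appendix \ref{app:HS} verifies the textbook orthogonality relations of (CG), and Appendix \ref{app:lin} recovers the closed-range rates of \cite{Thao}, which play no role in Theorem \ref{main}.

\section{From alternating projections to least squares}\label{sec:LS}

\subsection{The operator attached to two subspaces}\label{subsec:AP}

We recall the reduction used in \cite{Thao}. Translate so that $0\in U$, and write $W=V+w$ with $V$ a linear subspace and $w\in V^\perp$. Then $P_Wu=P_Vu+w$. The operator $Q:U\to V^\perp$, $u\mapsto P_{V^\perp}u$, has adjoint $v\mapsto P_Uv$, so that
$$Qu-w=u-P_Wu\qquad\text{and}\qquad Q^*(Qu-w)=u-P_UP_Wu,\qquad u\in U.$$
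Hence $M_{Q,w}$ is the set $M_{U,W}$ of points of $U$ closest to $W$, and (LW) is the relaxed projection method $u\upnp=P_U\big(u\upn+\alpha_n(P_Wu\upn-u\upn)\big)$. It includes \eqref{AP} because $\|Q\|\leq1$. We leave aside the case $Q=0$, where $M_{U,W}=U$ and the iterates do not move. Theorem \ref{main} then gives the following statement, which contains Propositions 5.1 and 7.7(i) of \cite{Thao}.

\begin{corollary}
Run (LW), (SD) or (CG) from $u\up0\in U$ with $Q=P_{V^\perp}|_U$ and $r\upn=u\upn-P_UP_Wu\upn$. Then $u\upn\to P_{M_{U,W}}u\up0$ if $M_{U,W}\neq\emptyset$, and $\|u\upn\|\to\infty$ otherwise.
\end{corollary}

\subsection{Normal equation and error}

From now on $(Q,w)$ is general and $A:=Q^*Q$. The expansion
\begin{equation}\label{expand}
\Phi(u+x)=\Phi(u)+\ip{Au-Q^*w}{x}+\tfrac12\|Qx\|^2
\end{equation}
shows that $M_{Q,w}=\{u\in U:Au=Q^*w\}$. When this set is nonempty, it is a translate of $\nul(A)=\nul(Q)$. The error $e\upn:=u\upn-P_{M_{Q,w}}u\up0$ then satisfies
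\begin{equation}\label{err}
Ae\upn=r\upn\qquad\text{and}\qquad e\up0\in\nul(Q)^\perp.
\end{equation}

\section{Residual extinction}\label{sec:res}

\subsection{Properties of a single step}

In (LW), each operator $I-\alpha_nA$ is nonexpansive. Indeed, $\|Ax\|\leq\|Q\|\,\|Qx\|$ gives
\begin{equation}\label{nonexp}
\|x-\alpha_nAx\|^2\leq\|x\|^2-\alpha_n\big(2-\alpha_n\|Q\|^2\big)\|Qx\|^2\leq\|x\|^2.
\end{equation}
For (CG), we need the usual orthogonality relations, proved by induction in Appendix \ref{app:HS}.

\begin{lemma}[\cite{HS52}]\label{lem:HS}
The iteration (CG) is well defined, and $\ip{r\upn}{p\up k}=\ip{Qp\upn}{Qp\up k}=0$ for $k<n$.
\end{lemma}

All three methods therefore satisfy
\begin{equation}\label{dir}
\ip{r\upn}{p\upn}=-\|r\upn\|^2\qquad\text{and}\qquad\|Qp\upn\|\leq\|Qr\upn\|\leq\|Q\|\,\|r\upn\|.
\end{equation}
This is trivial when $p\upn=-r\upn$. Otherwise, it follows from $r\upn=-p\upn+\beta_{n-1}p\up{n-1}$, Lemma \ref{lem:HS} and the Pythagorean theorem. As $r\upn$ lies in the range $\ran(Q^*)$, the first relation also shows that $Qp\upn\neq0$ when $r\upn\neq0$, so (SD) is well defined too.

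\subsection{Decay of the residuals}

\begin{proposition}\label{prop:ext}
For each of the three methods, $r\upn\to0$.
\end{proposition}

\begin{proof}
This is the standard descent argument. By \eqref{expand} and \eqref{dir},
\begin{equation}\label{descent}
\delta_n:=\Phi(u\upn)-\Phi(u\upnp)=\alpha_n\|r\upn\|^2-\tfrac12\alpha_n^2\|Qp\upn\|^2,
\end{equation}
and the partial sums of $\sum\delta_n$ are at most $\Phi(u\up0)$. For (SD) and (CG), \eqref{dir} gives
$$\delta_n=\tfrac12\alpha_n\|r\upn\|^2\geq\|r\upn\|^2/(2\|Q\|^2),$$
so $r\upn\to0$. For (LW), it gives $\delta_n\geq2\lambda_n(1-\lambda_n)\|r\upn\|^2/\|Q\|^2$, so $\inf_n\|r\upn\|=0$. Moreover $r\upnp=(I-\alpha_nA)r\upn$, so $\|r\upn\|$ is nonincreasing by \eqref{nonexp}.
\end{proof}

\subsection{Consequences of weak compactness}

\begin{lemma}\label{lem:weak}
Let $(z\upn)_{n\geq0}$ be a bounded sequence in $U$ with $Az\upn\to y$. Then $y\in\ran(A)$. If $y=0$, then $\ip{e}{z\upn}\to0$ for every $e\in\nul(Q)^\perp$.
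\end{lemma}

\begin{proof}
Every subsequence has a further subsequence with a weak limit $z$, and necessarily $Az=y$. If $y=0$, then $z\in\nul(Q)$, so $\ip{e}{z\upn}\to\ip ez=0$ along that further subsequence. Hence the whole sequence $\ip{e}{z\upn}$ tends to zero.
\end{proof}

Property \ref{obj}(ii) follows for all three methods, by the same reasoning as in \cite[Proposition 3.2]{Thao}. We have $Au\upn\to Q^*w$ by Proposition \ref{prop:ext}. If $\|u\upn\|$ does not tend to infinity, Lemma \ref{lem:weak} applies to a bounded subsequence and yields $Q^*w\in\ran(A)$, that is, $M_{Q,w}\neq\emptyset$.

In the next three sections, we assume that $M_{Q,w}\neq\emptyset$ and prove that $e\upn\to0$.

\section{Landweber iteration}\label{sec:LW}

\subsection{Strong convergence}

By \eqref{err}, $e\upn=T_ne\up0$ where $T_n:=\prod_{k<n}(I-\alpha_kA)$. This operator is self-adjoint, commutes with $A$, and is nonexpansive by \eqref{nonexp}. With $z\upn:=T_ne\upn$, we thus have
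$$\|e\upn\|^2=\ip{e\up0}{z\upn},\qquad\|z\upn\|\leq\|e\up0\|,\qquad\|Az\upn\|=\|T_nr\upn\|\leq\|r\upn\|\to0.$$
Lemma \ref{lem:weak} gives $e\upn\to0$.\hfill$\square$

\subsection{Prior work}

The case of a compact $Q$ was treated in \cite{QJ09} by spectral decomposition. As noted in \cite{Thao}, that approach extends to general $Q$ by means of spectral measures. The proof in \cite{Thao} instead rewrites (LW) as a Krasnoselskii--Mann iteration and invokes the theorem of Bartz, Bauschke and Gao \cite{BBG}. Those authors approximate the initial error by a vector in the range, and apply Reich's asymptotic regularity theorem \cite{Reich79} to an auxiliary orbit.

Their argument is short and covers operators that are not self-adjoint, so the gain here is smaller than it will be for (CG). Self-adjointness lets us dispense with Reich's theorem, the approximation and the auxiliary orbit. We only reuse the limit $r\upn\to0$, which part (ii) needed anyway. Moving a product of self-adjoint operators across the inner product is an old device, found in von Neumann's proof for two projections \cite{vN50}.

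\section{Steepest descent}\label{sec:SD}

\subsection{Strong convergence}

Let $h_k:=\|Qe\up k\|^2=\ip{r\up k}{e\up k}$. By \eqref{expand}, $\Phi(u\up k)=\min\Phi+h_k/2$, so \eqref{descent} reads $h_k-h_{k+1}=\alpha_k\|r\up k\|^2\geq0$. Since $e\up{k+1}=e\up k-\alpha_kr\up k$,
$$\|e\up k\|^2-\|e\up{k+1}\|^2=2\alpha_kh_k-\alpha_k^2\|r\up k\|^2=\alpha_k(h_k+h_{k+1}).$$
In particular, $\|e\up k\|$ decreases to a limit $\ell$. For $k<n$, we have $h_n\leq h_{k+1}$ and hence
$$2\ip{e\up{k+1}-e\up k}{e\upn}=-2\alpha_k\ip{Qe\up k}{Qe\upn}\leq\alpha_k(h_k+h_n)\leq\|e\up k\|^2-\|e\up{k+1}\|^2.$$
Summing over $m\leq k<n$ gives the substitute for \eqref{idea},
\begin{equation}\label{SDkey}
3\|e\upn\|^2\leq\|e\up m\|^2+2\ip{e\up m}{e\upn}.
\end{equation}
Now $e\up m\in e\up0+\ran(Q^*)\subset\nul(Q)^\perp$, while $e\upn$ is bounded and $Ae\upn=r\upn\to0$. By Lemma \ref{lem:weak}, letting $n\to\infty$ yields $3\ell^2\leq\|e\up m\|^2$. Letting $m\to\infty$ yields $3\ell^2\leq\ell^2$, so $\ell=0$.\hfill$\square$

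\subsection{Prior work}

The range conditions in \cite{Thao} come from the theorem of Kammerer and Nashed \cite{KN71}, and convergence without them is described in \cite{Thao} as a conjecture. We do not claim that statement as new. Replacing $w$ by its projection onto $\overline{\ran(Q)}$ leaves the iterates unchanged and turns it into the linear case of known results on nonlinear ill-posed problems \cite{Scherzer96,LS}. The telescoping above is adapted from the Cauchy-sequence argument of Hanke, Neubauer and Scherzer \cite{HNS95}. In the equivalent form $2\|e\upn\|\leq\|e\up m+e\upn\|$, inequality \eqref{SDkey} is a discrete version of Bruck's estimate for gradient flows of even convex functions \cite{Bruck75}.

\section{Conjugate gradients}\label{sec:CG}

\subsection{Strong convergence}

For $k<n$, the vector $e\upn-e\up k=\sum_{k\leq j<n}\alpha_jp\up j$ is orthogonal to $r\upn$ by Lemma \ref{lem:HS}. Using \eqref{err} and the self-adjointness of $A$, we get
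$$\ip{r\up k}{e\upn}=\ip{e\up k}{r\upn}=\ip{e\upn}{r\upn}=\|Qe\upn\|^2\geq0.$$
The coefficients $\alpha_j$ and $\beta_j$ are nonnegative. By induction, each $-p\up j$ is a nonnegative combination of $r\up0,\dots,r\up j$, so $e\up0-e\upn=-\sum_{j<n}\alpha_jp\up j$ is a nonnegative combination of $r\up0,\dots,r\up{n-1}$. Therefore $\ip{e\up0-e\upn}{e\upn}\geq0$, that is,
\begin{equation}\label{CGkey}
\|e\upn\|^2\leq\ip{e\up0}{e\upn}.
\end{equation}
In particular $\|e\upn\|\leq\|e\up0\|$. Since $Ae\upn=r\upn\to0$, the right-hand side of \eqref{CGkey} tends to zero by Lemma \ref{lem:weak}. This finishes the proof of Theorem \ref{main}.\hfill$\square$

\subsection{Prior work}

In \cite{Thao}, this convergence is quoted from Caruso and Michelangeli \cite{CM}, who extend the analysis of Nemirovskii and Polyak \cite{NP84}. These proofs, like the treatments in \cite{Hanke95} and \cite[Chapter 7]{EHN96}, express the error as a spectral integral of a residual polynomial. They then identify the residual polynomials as an orthogonal family and estimate the integral through the location of their zeros. This machinery gives more than Theorem \ref{main}, such as rates under source conditions and, in \cite{CM}, unbounded operators. None of it is needed for the theorem itself.

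The sign argument behind \eqref{CGkey} is the one by which Hestenes and Stiefel \cite[\S6]{HS52} showed that the Euclidean error decreases in finite dimension. Our observation is that, applied to the whole displacement $e\up0-e\upn$, it turns weak convergence into strong convergence. We know of no earlier proof along these lines, although we have not been able to examine all of the older Russian literature, such as \cite{Gilyazov86}.

\section{Conclusion}

For all three methods, Property \ref{obj} follows from the descent identity \eqref{descent}, weak compactness, and one inner-product inequality for the error.

The translation equivariance of \cite[Theorem 3.3]{Thao} was not used. It can also be seen directly. With $x\upn:=u\upn-u\up0$, we have $r\upn=r\up0+Ax\upn$ and $M_{Q,w}-u\up0=\{x:Ax=-r\up0\}$. Hence, for any method that computes its increments from the current and past residuals, the displacements, the residuals and the errors depend on $(w,u\up0)$ only through $r\up0$.

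\appendix

\section{Proof of Lemma \ref{lem:HS}}\label{app:HS}

This is the induction of \cite{HS52}. Suppose that the iterates and directions are defined, and the relations hold, up to index $n$. If $r\upn=0$, all later residuals and directions vanish and we are done.

Otherwise $r\up k\neq0$ for all $k\leq n$, and $\ip{Qu\up k-w}{Qp\up k}=\ip{r\up k}{p\up k}=-\|r\up k\|^2\neq0$. So $Qp\up k\neq0$, and $\alpha_k$ is defined and positive. From \eqref{iter},
$$r\up{k+1}=r\up k+\alpha_kAp\up k,\qquad k\leq n.$$
Thus $\ip{r\upnp}{p\up k}=0$, by the induction hypothesis for $k<n$ and by the choice of $\alpha_n$ for $k=n$. Hence $r\upnp$ is also orthogonal to $r\up0,\dots,r\upn$, which are combinations of $p\up0,\dots,p\upn$. Finally, for $k\leq n$,
$$\alpha_k\ip{Qp\upnp}{Qp\up k}=-\ip{r\upnp}{r\up{k+1}-r\up k}+\beta_n\alpha_k\ip{Qp\upn}{Qp\up k}.$$
Both terms vanish for $k<n$. For $k=n$, their sum is $-\|r\upnp\|^2+\beta_n\|r\upn\|^2=0$.\hfill$\square$

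\section{Linear convergence under a closed range}\label{app:lin}

The range of $Q$ is closed exactly when $\gamma:=\inf\{\|Qx\|:x\in\nul(Q)^\perp,\ \|x\|=1\}$ is positive. The bounds below and their proof are classical; see \cite{KA82,Daniel67}.

\begin{proposition}
Assume $\gamma>0$, and let $\kappa:=\|Q\|/\gamma$ and $\mu_k:=\min(\lambda_k,1-\lambda_k)$. Then $M_{Q,w}\neq\emptyset$ and $\|e\upn\|\leq c_n\|e\up0\|$ for $n\geq1$, where
$$c_n=\prod_{k<n}\Big(1-\frac{2\mu_k}{\kappa^2}\Big),\qquad
c_n=\kappa\Big(\frac{\kappa^2-1}{\kappa^2+1}\Big)^n,\qquad
c_n=2\kappa\Big(\frac{\kappa-1}{\kappa+1}\Big)^n$$
for (LW), (SD) and (CG), respectively.
\end{proposition}

\begin{proof}
The restriction of $A$ to $\nul(Q)^\perp$ is self-adjoint with spectrum in $[a,b]:=[\gamma^2,\|Q\|^2]$. It is thus invertible, and $M_{Q,w}\neq\emptyset$ since $Q^*w\in\nul(Q)^\perp$. All errors lie in $\nul(Q)^\perp$, where $\gamma\|x\|\leq\|Qx\|\leq\kappa\gamma\|x\|$. On this space, for a real polynomial $q$, the operator $q(A)$ has norm at most $\max_{[a,b]}|q|$. This holds both for $\|x\|$ and for the norm $\|Qx\|=\|A^{1/2}x\|$.

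For (LW), the maximum of $|1-\alpha_kt|$ on $[a,b]$ is $\max(1-2\lambda_k/\kappa^2,\,2\lambda_k-1)\leq1-2\mu_k/\kappa^2$.

For (SD), $\alpha_k$ minimizes $\|Q(I-\alpha A)e\up k\|$ over $\alpha$. Comparison with $\alpha=2/(a+b)$ gives $\|Qe\up{k+1}\|\leq\frac{\kappa^2-1}{\kappa^2+1}\|Qe\up k\|$.

For (CG), we may assume $r\upn\neq0$, since otherwise $e\upn=0$. Then $\kappa>1$, because $\kappa=1$ forces $r\up1=0$. The vectors $p\up0,\dots,p\up{n-1}$ lie in $K:=\operatorname{span}\{Ae\up0,\dots,A^ne\up0\}$ and have nonzero orthogonal images under $Q$, so they span $K$. By Lemma \ref{lem:HS}, $Qe\upn$ is orthogonal to $QK$, so $e\upn$ minimizes $\|Qx\|$ over $e\up0+K$. Hence $\|Qe\upn\|\leq\max_{[a,b]}|q|\,\|Qe\up0\|$ whenever $\deg q\leq n$ and $q(0)=1$. Take
$$q(t)=C_n\Big(\frac{a+b-2t}{b-a}\Big)\Big/C_n\Big(\frac{a+b}{b-a}\Big)$$
where $C_n$ is the Chebyshev polynomial of the first kind. The numerator has modulus at most $1$ on $[a,b]$, and the denominator equals $(s^n+s^{-n})/2$ with $s=(\kappa+1)/(\kappa-1)$. Thus $\max_{[a,b]}|q|\leq2s^{-n}$.
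\end{proof}

For (LW), $c_n\leq(1-\epsilon/\kappa^2)^n$ when all $\mu_k\geq\epsilon/2$. Since $1-x\leq\exp(-x)$, the decay is geometric as soon as $\liminf_n\frac1n\sum_{k<n}\mu_k>0$. These are the two cases of \cite[Theorem 4.5]{Thao}.

In the setting of Section \ref{subsec:AP}, $\kappa$ is expressed by angles as in \cite{Thao}. The largest principal angle is defined by $\sin\theta_p=\|P_{V^\perp}P_U\|=\|Q\|$. Let $U_0$ and $V_0$ be the orthogonal complements of $\nul(Q)=U\cap V$ in $U$ and in $V$. The Friedrichs angle is defined by $\cos\theta_{\mathrm f}=\|P_{V_0}|_{U_0}\|$. For a unit vector $u\in U_0$, we have $\|Qu\|^2=1-\|P_Vu\|^2=1-\|P_{V_0}u\|^2$. Hence $\gamma=\sin\theta_{\mathrm f}$ and $\kappa=\sin\theta_p/\sin\theta_{\mathrm f}$.

\end{document}
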